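\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\risk}{\mathcal{E}}

\title{On Elementary Proofs of the Risk Bounds for\\ Concept-Based In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concept-based in-context learning (CB-ICL) predicts a query label from a concept vector fitted to the language-model embeddings of a few demonstrations. The main theorem of Tang, Peng and Huang (2025) bounds its excess risk in terms of the label noise and the similarity between the query and the demonstrations. Their proof uses five auxiliary results and von Neumann's trace inequality. This paper proves the theorem in a few lines. Each predicted probability is an average of independent real random variables, and it suffices to compute its mean and variance. The same computation gives a sharper bound and covers insufficient demonstrations and incomplete embeddings. We also derive the accompanying accuracy guarantee from one quadratic inequality, in place of a linear program. All of these results are obtained with their original constants and no added hypotheses.
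\end{abstract}

\section{Introduction}

In-context learning (ICL) lets a large language model (LLM) solve a task from a few labeled examples while its parameters stay fixed \citep{brown}. To analyze this ability, \citet{tang} study CB-ICL, in which $n$ demonstrations determine a linear predictor on a frozen $K$-dimensional embedding. Their main result, Theorem 4.2, bounds the mean-squared excess risk by
\[
\frac Kn\,\lambda_1\big(\F(x_Q)\F_n^{-1}\big)\,\lambda_1\big(\A(x^n)\big).
\]
The first eigenvalue compares the query with the demonstrations, and the second measures label noise. Two further theorems allow a singular $\F_n$ and a misspecified embedding, and a fourth converts risk into accuracy.

The original proof works with the uncentered second moment of the whole concept vector. This produces cross terms between all pairs of demonstrations, which must then be cancelled. The remaining matrix product is bounded by spectral inequalities, and the calculation is repeated for each extension.

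In this paper, we treat one predicted probability at a time. It is an average of $n$ independent numbers, so their variances add and no cross terms arise. This has the following consequences.
\begin{itemize}
\item The main theorem follows from one mean and one variance (Appendix \ref{app:main}). The proof uses no auxiliary lemma, matrix square root, von Neumann inequality or eigenvalue interlacing.
\item In the two extensions only the mean changes, so the variance is bounded once for all three theorems.
\item The argument gives a trace bound that is at least as strong as the eigenvalue bound. The trace form also justifies an averaging step that is not justified in the original proof of Theorem 4.4.
\end{itemize}
We also give short proofs of the noise estimate and of the accuracy guarantee, so that all six numbered results in the main text of \citet{tang} are covered.

\section{Related Works}

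\subsection{Concept-Based In-Context Learning}

One line of ICL theory regards the prompt as evidence about a latent concept \citep{xie}, and another compares transformers with regression algorithms \citep{garg}. CB-ICL has features of both, since its concept is estimated by an explicit linear formula. The model and the results reproved here are due to \citet{tang}. Later work studies ICL through probabilistic modeling \citep{liu} and adapts CB-ICL to sequential decisions using an exponential family \citep{cbagent}. We know of no proof of the CB-ICL bounds other than the original one. Our comparisons refer to its arXiv version of September 2025.

\subsection{Least Squares and Surrogate Losses}

The CB-ICL extractor is the minimum-norm least-squares fit to one-hot labels, and our argument adapts the classical bias and variance calculation for least squares \citep[Chapter 3]{seber}. \citet[Theorem 2.2]{mallinar} give such a decomposition for minimum-norm interpolation under covariate shift. The basic textbook formula assumes uncorrelated errors of equal variance, which one-hot coordinates do not have. We handle this by combining the coordinates of each demonstration into a single random number.

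The passage from squared error to accuracy belongs to the theory of calibration \citep{zhang}. In particular, inequality \eqref{eq:cal} below is the known calibration bound for the quadratic surrogate \citep[Proposition 12]{osokin}. We combine it with the observation that $(D-a)(D-b)\ge0$ when $D$ takes no value strictly between $a$ and $b$. For consecutive integers, this is the familiar device for proving the inequality of \citet{dawson}. Our noise estimate is Gershgorin's bound written as a quadratic form.

These tools are all classical. Our contribution is to show that they suffice for the CB-ICL theorems. None of the cited results is assumed in the proofs.

\section{CB-ICL Model and Notation}

\paragraph{Prompts.}
The inputs $x^n=(x_1,\dots,x_n)$ are arbitrary and fixed, and all expectations are conditional on them. Their labels $Y_i\in\{1,\dots,M\}$ are independent, with $Y_i\sim P(\cdot|x_i)$. The query $x_Q$ is either fixed or drawn from $P_X$ independently of these labels.

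\paragraph{Embeddings.}
A fixed embedding $f(x,y)\in\mathbb R^K$ gives the decomposition
\begin{equation}\label{eq:model}
P(y|x)=f(x,y)^\top\alpha+R(x,y),\qquad \sum_{x,y}P_X(x)f(x,y)R(x,y)=0.
\end{equation}
The model is \emph{complete} if $R\equiv0$. Let $f(x)\in\mathbb R^{K\times M}$ have columns $f(x,y)$, and let $f(x^n)=[f(x_1),\dots,f(x_n)]$. Let $\mathsf R\in\mathbb R^{nM}$ list the residuals $R(x_i,y)$ in the same order. Put
\[
\F(x)=f(x)f(x)^\top,\qquad
\F_n=\frac1n f(x^n)f(x^n)^\top=\frac1n\sum_{i,z}f(x_i,z)f(x_i,z)^\top,\qquad
\F_Q=\E_{P_X}\F(X).
\]
The demonstrations are \emph{sufficient} if $\F_n$ is invertible. \citet{tang} also normalize the coordinates of $f$. We do not need this, provided that $\F_Q$ is finite where it is used.

\paragraph{Extractor and Risk.}
With $\dagger$ denoting the Moore--Penrose inverse, CB-ICL computes
\[
\hat\alpha=\F_n^\dagger\,\frac1n\sum_{i=1}^n f(x_i,Y_i),\qquad \hat P(y|x_Q)=f(x_Q,y)^\top\hat\alpha .
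\]
Its loss and its excess risk (the ``excessive risk'' of the source) are
\[
\ell=\sum_y\big(\hat P(y|x_Q)-P(y|x_Q)\big)^2,\qquad \risk(x_Q)=\E_{Y^n}[\ell].
\]

\paragraph{Eigenvalues.}
We write $\lambda_1$ for the largest eigenvalue. Recall that the products $UV$ and $VU$ have the same nonzero eigenvalues. Applied to $GBB^\top$ and $B^\top GB$, this shows that a product of two positive semi-definite matrices has real nonnegative eigenvalues. Thus every $\lambda_1$ below is well defined.

\section{Elementary Analyses of CB-ICL}

The statements in this section are numbered as in \citet{tang}.

\subsection{The Complete and Sufficient Case}

Let $\phi_i\in\mathbb R^M$ be the probability vector $P(\cdot|x_i)$, and define
\[
\A(x_i)=\diag(\phi_i)-\phi_i\phi_i^\top,\qquad
\A(x^n)=\diag\{\A(x_1),\dots,\A(x_n)\},\qquad
\sigma^2=\lambda_1(\A(x^n)).
\]
The first lemma shows that $\sigma^2$ is small when the labels are nearly deterministic. It serves to interpret the theorems and is not used to prove them.

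\begin{lemma}\label{lem:noise}
Each $\A(x_i)$ is positive semi-definite, and $\lambda_1(\A(x_i))\le2m_i(1-m_i)$, where $m_i=\max_yP(y|x_i)$. Also, $\sigma^2=\max_i\lambda_1(\A(x_i))$.
\end{lemma}
\begin{proof} Given in Appendix \ref{app:noise}. \end{proof}

The main theorem is the following.

\begin{theorem}\label{thm:main}
If $R\equiv0$ and $\F_n$ is invertible, then every query $x_Q$ satisfies
\[
\risk(x_Q)\le\frac{\sigma^2}{n}\tr\big(\F(x_Q)\F_n^{-1}\big)
\le\frac Kn\,\lambda_1\big(\F(x_Q)\F_n^{-1}\big)\,\lambda_1\big(\A(x^n)\big).
\]
\end{theorem}
\begin{proof} Given in Appendix \ref{app:main}. \end{proof}

The outer inequality is the original statement. The middle expression adds two pieces of information.
\begin{itemize}
\item It is a sum of bounds for the individual labels. The proof shows that $\hat P(y|x_Q)$ is unbiased, with variance at most $\frac{\sigma^2}{n}f(x_Q,y)^\top\F_n^{-1}f(x_Q,y)$.
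\item Since $\F(x_Q)$ has rank at most $M$, at most $M$ eigenvalues contribute to the trace. Hence the factor $K$ can be replaced by $\min\{K,M\}$, here and in Theorem \ref{thm:insuff}. The similarity eigenvalue may still grow with $K$.
\end{itemize}

\subsection{The Complete and Insufficient Case}

Let $\F_n^\perp=\mathbf I_K-\F_n^\dagger\F_n$ be the projection onto the null space of $\F_n$. The demonstrations do not reveal the component $\F_n^\perp\alpha$ of the concept, and this creates a bias.

\begin{theorem}\label{thm:insuff}
If $R\equiv0$, then for $\F_n$ of any rank and every query $x_Q$,
\[
\risk(x_Q)\le\frac Kn\,\lambda_1\big(\F(x_Q)\F_n^\dagger\big)\,\lambda_1\big(\A(x^n)\big)
+\big\|f(x_Q)^\top\F_n^\perp\alpha\big\|^2 .
\]
\end{theorem}
\begin{proof} Given in Appendix \ref{app:insuff}. \end{proof}

\subsection{The Incomplete and Insufficient Case}

A nonzero residual adds further bias, through both the demonstrations and the query.

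\begin{theorem}\label{thm:general}
For any residual satisfying \eqref{eq:model} and $\F_n$ of any rank,
\begin{align*}
\E_{P_X}\risk(X_Q)\le{}&\frac Kn\,\lambda_1\big(\F_Q\F_n^\dagger\big)\,\lambda_1\big(\A(x^n)\big)\\
&+\frac1n\lambda_1\big(\F_Q\F_n^\dagger\big)\|\mathsf R\|^2+\sum_{x,y}P_X(x)R(x,y)^2\\
&+\alpha^\top(\F_n^\perp)^\top\F_Q\F_n^\perp\alpha
-\frac2n\,\mathsf R^\top f(x^n)^\top\F_n^\dagger\F_Q\F_n^\perp\alpha .
\end{align*}
\end{theorem}
\begin{proof} Given in Appendix \ref{app:general}. \end{proof}

The order of the steps matters here. The original proof first bounds the risk at each query using $\lambda_1(\F(x_Q)\F_n^\dagger)$, and then averages. The map $G\mapsto\lambda_1(G\F_n^\dagger)$ is convex on positive semi-definite matrices, so this average is \emph{at least} $\lambda_1(\F_Q\F_n^\dagger)$, which is the wrong direction. We average the trace, which is linear, and pass to the largest eigenvalue afterwards. This proves the theorem as it was stated.

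\subsection{The Accuracy of the Label Predictor}

Fix $x_Q$, and let $\hat y$ maximize $\hat P(\cdot|x_Q)$, with ties broken arbitrarily. List the values of $P(\cdot|x_Q)$ as $P_1\ge\dots\ge P_M$. As in the source, assume $P_1>P_2$, and let $1\le j<M$.

\begin{lemma}\label{lem:label}
Whenever $\ell<\frac12(P_1-P_{j+1})^2$, we have $P(\hat y|x_Q)\ge P_j$.
\end{lemma}
\begin{proof} Given in Appendix \ref{app:label}. \end{proof}

\begin{theorem}\label{thm:label}
If $\risk(x_Q)=\frac12(P_1-P_j)^2+\gamma$ for a real number $\gamma$, then
\[
\E\big[P(\hat y|x_Q)\big]\ge P_j-\frac{2\gamma}{2P_1-P_j-P_{j+1}} .
\]
\end{theorem}
\begin{proof} Given in Appendix \ref{app:acc}. \end{proof}

The original statement also requires $0\le\gamma<\frac12(P_1-P_{j+1})^2-\frac12(P_1-P_j)^2$. Our proof does not use this restriction.

\section{Comparison of the Proofs}

Table \ref{tab} lists what each proof needs. The three risk bounds originally take fourteen auxiliary statements. Here they follow from the two formulas \eqref{eq:mean} and \eqref{eq:var}.

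\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Result & \citet{tang} & This paper\\
\midrule
Lemma 4.1 & Characteristic polynomial of a rank-one update, and location of its roots in two cases & $(a-b)^2\le2a^2+2b^2$\\
\addlinespace
Theorem 4.2 & Five auxiliary statements: an $nM\times nM$ second moment, cancellation of cross terms, matrix square roots, von Neumann's inequality, eigenvalues of a compression & Mean and variance of a scalar average\\
\addlinespace
Theorem 4.3 & Five more auxiliary statements & Add the squared bias\\
\addlinespace
Theorem 4.4 & Four more auxiliary statements & Average the squared bias and bound one quadratic form\\
\addlinespace
Theorem 4.6 & Assignment problem, linear relaxation, KKT conditions, support of the optimizer & Expectation of one quadratic inequality\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two sets of proofs.}\label{tab}
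\end{table}

\section{Conclusion}

The CB-ICL risk bounds rest on the additivity of variance for independent random variables. Insufficient demonstrations and incomplete embeddings leave the variance bound unchanged and contribute only bias. Working with one label at a time makes this visible, shortens the proofs, and sharpens the dimension factor for a fixed query.

\appendix
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

Write $p_y=P(y|x_i)$ and $m=m_i$. For $g\in\mathbb R^M$, the inequality $(a-b)^2\le2a^2+2b^2$ gives
\[
0\le\sum_{y<z}p_yp_z(g_y-g_z)^2=g^\top\A(x_i)g\le2\sum_yp_y(1-p_y)g_y^2\le2m(1-m)\|g\|^2 .
\]
For the last step, note that $m(1-m)-p_y(1-p_y)=(m-p_y)(1-m-p_y)\ge0$, because either $p_y=m$ or $p_y+m\le1$. Finally, the eigenvalues of a block diagonal matrix are those of its blocks. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

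Fix a label $y$, and put $u=f(x_Q,y)$ and $v=\F_n^\dagger u$. Then
\[
\hat P(y|x_Q)=\frac1n\sum_{i=1}^nv^\top f(x_i,Y_i)
\]
is an average of independent real random variables. By \eqref{eq:model}, its mean is
\begin{equation}\label{eq:mean}
\E\hat P(y|x_Q)=\frac1n\sum_{i,z}v^\top f(x_i,z)P(z|x_i)=v^\top\F_n\alpha+\frac1nv^\top f(x^n)\mathsf R .
\end{equation}
By the definitions of $\A(x_i)$ and $\sigma^2$, any real function $g$ of the label has $\Var g(Y_i)=g^\top\A(x_i)g\le\sigma^2\sum_zg(z)^2$. Adding these variances gives
\begin{equation}\label{eq:var}
\Var\hat P(y|x_Q)\le\frac{\sigma^2}{n^2}\sum_{i,z}\big(v^\top f(x_i,z)\big)^2
=\frac{\sigma^2}{n}v^\top\F_nv=\frac{\sigma^2}{n}u^\top\F_n^\dagger u .
\end{equation}
Under the hypotheses of the theorem, the mean is $u^\top\alpha=P(y|x_Q)$. The risk is therefore the sum of the variances:
\[
\risk(x_Q)\le\frac{\sigma^2}{n}\sum_yf(x_Q,y)^\top\F_n^{-1}f(x_Q,y)=\frac{\sigma^2}{n}\tr\big(\F(x_Q)\F_n^{-1}\big).
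\]
The trace is a sum of $K$ eigenvalues, each at most $\lambda_1(\F(x_Q)\F_n^{-1})$. \qed

\subsection{Proof of Theorem \ref{thm:insuff}}\label{app:insuff}

Formulas \eqref{eq:mean} and \eqref{eq:var} require neither completeness nor sufficiency. The only properties of $\F_n^\dagger$ that they use are symmetry and $\F_n^\dagger\F_n\F_n^\dagger=\F_n^\dagger$. Set
\[
W=\frac1n\F_n^\dagger f(x^n),\qquad \delta=W\mathsf R-\F_n^\perp\alpha .
\]
Then \eqref{eq:mean} reads $\E\hat P(y|x_Q)=f(x_Q,y)^\top(\alpha+\delta)$. Mean-squared error is variance plus squared bias, so in every case
\begin{equation}\label{eq:all}
\risk(x_Q)\le\frac{\sigma^2}{n}\tr\big(\F(x_Q)\F_n^\dagger\big)+\sum_y\big(f(x_Q,y)^\top\delta-R(x_Q,y)\big)^2 .
\end{equation}
Now put $R\equiv0$, and bound the trace by $K\lambda_1(\F(x_Q)\F_n^\dagger)$. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

Average \eqref{eq:all} over $P_X$. The vector $\delta$ does not depend on the query, so the cross term vanishes by the orthogonality in \eqref{eq:model}. This leaves
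\[
\E_{P_X}\risk(X_Q)\le\frac{\sigma^2}{n}\tr\big(\F_Q\F_n^\dagger\big)+\delta^\top\F_Q\delta+\sum_{x,y}P_X(x)R(x,y)^2 .
\]
The trace is at most $K\lambda_1(\F_Q\F_n^\dagger)$, and
\[
\delta^\top\F_Q\delta=\mathsf R^\top W^\top\F_QW\mathsf R+\alpha^\top(\F_n^\perp)^\top\F_Q\F_n^\perp\alpha-2\,\mathsf R^\top W^\top\F_Q\F_n^\perp\alpha .
\]
The last two terms form the last line of the theorem. Since $WW^\top=\frac1n\F_n^\dagger\F_n\F_n^\dagger=\frac1n\F_n^\dagger$, the first term is at most
\[
\lambda_1\big(W^\top\F_QW\big)\|\mathsf R\|^2=\lambda_1\big(\F_QWW^\top\big)\|\mathsf R\|^2=\frac1n\lambda_1\big(\F_Q\F_n^\dagger\big)\|\mathsf R\|^2 .
\]
This is the remaining term of the theorem. \qed

\subsection{Proof of Lemma \ref{lem:label}}\label{app:label}

Let $y^*$ be the label of probability $P_1$. Put $e_y=\hat P(y|x_Q)-P(y|x_Q)$ and $D=P_1-P(\hat y|x_Q)$. From $\hat P(\hat y|x_Q)\ge\hat P(y^*|x_Q)$ we get $0\le D\le e_{\hat y}-e_{y^*}$. Hence $D^2\le2e_{\hat y}^2+2e_{y^*}^2$. If $\hat y\ne y^*$, this gives
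\begin{equation}\label{eq:cal}
D^2\le2\ell .
\end{equation}
If $\hat y=y^*$, then $D=0$, so \eqref{eq:cal} holds always. Under the hypothesis of the lemma, it follows that $D<P_1-P_{j+1}$. Thus $P(\hat y|x_Q)$ exceeds $P_{j+1}$ and must be one of $P_1,\dots,P_j$. \qed

\subsection{Proof of Theorem \ref{thm:label}}\label{app:acc}

Put $a=P_1-P_j$ and $b=P_1-P_{j+1}$, so that $0\le a\le b$ and $b>0$. The variable $D$ takes no value strictly between $a$ and $b$, so $(D-a)(D-b)\ge0$. Taking expectations and using \eqref{eq:cal},
\[
(a+b)\,\E D\le\E[D^2]+ab\le2\risk(x_Q)+ab=a(a+b)+2\gamma .
\]
Therefore $\E[P(\hat y|x_Q)]=P_1-\E D\ge P_j-2\gamma/(a+b)$, and $a+b=2P_1-P_j-P_{j+1}$. \qed

\end{document}
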